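\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{examp}[teor]{Example}
\newtheorem{rem}[teor]{Remark}

\newcommand{\Ff}{\mathbb{F}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}
\title{How Far Equal Requests are from Being Hardest\\ for Data Recovery over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lember and Riet asked whether a linear storage code that serves $t$ copies of every request also serves any $t$ requests. They presented a binary counterexample with $t=2$, and positive results in local and random settings. We determine asymptotically how large the failure can be when the field has at least as many elements as there are requests.

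Consider the generator matrices over $\Ff_q$, of any size, that fail on some sequence of $s+1$ requests. Let $P_q(s)$ be the largest $t$ such that one of them serves $t$ copies of every request. We prove that
\[
P_q(s)=(1+\log_q s+o(1))\,s
\]
as $s\to\infty$, uniformly over all $q\ge s$. The upper bound comes from matroid base packing, and the matching examples from Reed--Solomon codes. Moreover, $P_q(s)\ge s+1$ for all $q$ and $s$, with equality once $q\ge(e(s+2))^{s+1}$. The extremal matrices can be chosen to fail on almost every sequence of $s+1$ requests.

For $q<s$ our bounds do not match, but we show that $P_q(s)\ge(2-o(1))s$. We also construct a binary matrix that serves four copies of every request and fails on a pair of requests. Here four cannot be replaced by nine.
\end{abstract}

\section{Introduction}

A $k$-by-$n$ matrix $G$ of rank $k\ge1$ over $\Ff_q$ describes a storage system with $k$ data symbols and $n$ servers. Each column specifies the linear combination of the data held by one server. A user request is a vector $\vv r\in\Ff_q^k$, and a \emph{recovery set} for $\vv r$ is a set of columns whose span contains $\vv r$. Equal columns in different positions count as different servers. The matrix \emph{serves} a sequence of requests if they have pairwise disjoint recovery sets. For convenience we allow the request $\vv0$, which is served by the empty set. This model underlies linear batch codes~\cite{ikos}, PIR codes~\cite{fvy} and their functional versions~\cite{zey}.

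Following Lember and Riet~\cite{lr}, let $t_{fb}(G)$ be the largest $t$ such that $G$ serves every sequence of $t$ requests (the functional batch parameter). Let $t_{fP}(G)$ be the largest $t$ such that $G$ serves $t$ copies of $\vv r$ for every $\vv r$ (the functional PIR parameter). Clearly $t_{fb}(G)\le t_{fP}(G)$, and equality means that equal requests are the hardest ones for $G$.

Working over $\Ff_2$, Lember and Riet asked whether equality always holds. They proved it for $k=2$, proved a local version for matrices containing every nonzero vector sufficiently often, and proved an asymptotic version for uniformly random matrices with $k$ fixed. They also presented a $3$-by-$4$ matrix, due to Oksner and Skachek, with $t_{fP}=2$ and $t_{fb}=1$. We know of no larger separation in the literature, and of no published lower bound on $t_{fb}(G)$ that grows with $t_{fP}(G)$ alone. Equality was recently proved for the matrix of all nonzero vectors over any finite field~\cite{ez}. The minimum lengths of the two kinds of codes are studied in~\cite{zey} for $q=2$ and in~\cite{krs} for general $q$, but those minima may be attained by different matrices.

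We study the worst case for a single matrix. For $s\ge1$ put
\[
P_q(s)=\sup\{t_{fP}(G): G\text{ is a matrix over }\Ff_q\text{ with }t_{fb}(G)\le s\},
\]
with no restriction on $k$ or $n$. If equal requests were always hardest, we would have $P_q(s)=s$. The example in~\cite{lr} says that $P_2(1)\ge2$. Our main result is that
\[
P_q(s)=s+s\log_q s+O\Big(1+\frac{s}{\ln q}\Big)\qquad\text{for }s\le\frac{q}{\ln q},
\]
and that the same formula holds with error $o(s)$, as $s\to\infty$, in the whole range $s\le q$. For instance, the worst ratio of the two parameters tends to $3/2$ at $s\approx\sqrt q$ and to $2$ at $s=q$.

In Sect.~\ref{blocks} we give a product construction, used in all our examples, and a covering estimate. In Sect.~\ref{upper} we bound $P_q(s)$ from above over every field. In Sect.~\ref{lower} we construct the matching examples for $s\le q$. In Sect.~\ref{extreme} we find $P_q(s)$ exactly for very large $q$ and show that $4\le P_2(1)\le8$. In Sect.~\ref{random} we show that uniformly random requests can be as hard as the worst ones. Sect.~\ref{conclusion} concludes the paper.

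\section{Building blocks}\label{blocks}

It is easy to find a matrix for which one request is much harder than a typical request. This alone separates nothing, since the hard request bounds $t_{fP}$ as well as $t_{fb}$. Our construction removes its effect on $t_{fP}$ and keeps its effect on $t_{fb}$. Throughout this section $V=\Ff_q^k$ and $A$ is a $k$-by-$n$ matrix of rank $k$.

\begin{defi}
The matrix $A$ is \emph{$t$-shiftable} if there are $\vv d_1,\ldots,\vv d_t\in V$ such that $A$ serves $(\vv v+\vv d_1,\ldots,\vv v+\vv d_t)$ for every $\vv v\in V$.
\end{defi}

Taking all shifts $\vv d_i$ equal to $\vv0$ shows that $A$ is $t_{fP}(A)$-shiftable. A $t$-shiftable and a $t'$-shiftable matrix placed side by side form a $(t+t')$-shiftable matrix.

For $N\ge2$ let $D=\{(\vv v,\ldots,\vv v):\vv v\in V\}\le V^N$. Take the $Nn$ vectors of $V^N$ that have a column of $A$ in one of the $N$ blocks and zeros elsewhere. Let $A^{[N]}$ be the matrix whose columns are their images in $V^N/D$. In suitable coordinates
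\[
A^{[N]}=\begin{pmatrix}A&&&-A\\&\ddots&&\vdots\\&&A&-A\end{pmatrix},
\]
a full-rank matrix with $(N-1)k$ rows. We represent a request to $A^{[N]}$ by a vector $\vv r=(\vv r(1),\ldots,\vv r(N))\in V^N$. A sequence $\vv r_1,\ldots,\vv r_m\in V^N$ is \emph{complete} if every element of $V^m$ equals $(\vv r_1(c),\ldots,\vv r_m(c))$ for some block $c$.

\begin{prop}\label{product}
\begin{enumerate}
\item If $A$ is $t$-shiftable, then $t_{fP}(A^{[N]})\ge t$ for every $N\ge2$.
\item If $t_{fb}(A)\le s$, then $A^{[N]}$ serves no complete sequence of $s+1$ requests.
\end{enumerate}
Consequently, if $A$ is $t$-shiftable and $t_{fb}(A)\le s$, then $P_q(s)\ge t$.
\end{prop}

\begin{proof}
A set of columns of $A^{[N]}$ consists of a set $X_c$ of columns of $A$ in each block $c$. It is a recovery set for $\vv r+D$ exactly when there is a $\vv d\in V$ with $\vv r(c)+\vv d\in\langle X_c\rangle$ for all $c$. Hence $A^{[N]}$ serves $\vv r_1,\ldots,\vv r_m$ if and only if there are $\vv d_1,\ldots,\vv d_m\in V$ such that
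\begin{equation}\label{criterion}
A\text{ serves }(\vv r_1(c)+\vv d_1,\ldots,\vv r_m(c)+\vv d_m)\quad\text{for every }c.
\end{equation}
When $m=t$ and all $\vv r_i$ are equal, the shifts of a $t$-shiftable matrix satisfy~\eqref{criterion}. This proves part 1.

For part 2, let $m=s+1$ and fix a sequence $(\vv u_1,\ldots,\vv u_m)$ that $A$ does not serve. For any $\vv d_1,\ldots,\vv d_m$, completeness gives a block $c$ with $\vv r_i(c)=\vv u_i-\vv d_i$ for all $i$. Then~\eqref{criterion} fails in that block.

Complete sequences of length $s+1$ exist when $N\ge q^{k(s+1)}$, which gives the last statement.
\end{proof}

\begin{rem}
The matrix $A^{[N]}$ generates the product of a single parity-check code with the code of $A$. Such products already occur in the subcube batch codes of~\cite{ikos}. For $q=2$, $A=(1)$ and $N=4$ we recover the Oksner--Skachek example, up to a change of basis.
\end{rem}

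\begin{examp}\label{simplex}
Let $A$ contain every nonzero vector of $\Ff_q^k$ exactly $b$ times. Using every vector of $V$ as a shift $b$ times, we see that $A$ is $bq^k$-shiftable.

A recovery set for $\vv u\ne\vv0$ contains either one of the $b(q-1)$ columns in $\langle\vv u\rangle$, or at least two of the other $b(q^k-q)$ columns. Thus $t_{fb}(A)\le b(q^k+q-2)/2$, as in~\cite[Lemma~3.10]{krs}. Proposition~\ref{product} gives
\[
P_q(s)\ge q^k\Big\lfloor\frac{2s}{q^k+q-2}\Big\rfloor\qquad\text{for all }k\ge1.
\]
In particular $P_2(s)\ge2s$ for every $s$. For each fixed $q$, letting first $s$ and then $k$ grow gives $\liminf_sP_q(s)/s\ge2$.
\end{examp}

The second building block says that a typical request has a small recovery set when the columns are in general position. This is a standard second moment calculation. For related estimates of the distance from a random word to a Reed--Solomon code, see~\cite{cs,rm}.

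\begin{lem}\label{cover}
Let $k\le y\le q$, and consider $y$ columns in $\Ff_q^k$, any $k$ of which are linearly independent. Let $0\le j<k$. The probability that a uniformly random $\vv v\in\Ff_q^k$ lies in the span of no $j$ of these columns is at most
\[
q^k\Big(\frac{2k}{qy}\Big)^j.
\]
\end{lem}

\begin{proof}
Let $Z$ count the $j$-sets $X$ of columns with $\vv v\in\langle X\rangle$. Each such event has probability $p=q^{j-k}$, so $\mu=\mathrm EZ=\binom yjp$.

Consider two $j$-sets $X,X'$ with $|X\cup X'|=j+d$. If $j+d\ge k$, then $\langle X\rangle\cap\langle X'\rangle$ has dimension $2j-k$, so the two events are independent. Otherwise the intersection has dimension $j-d$, and both events occur with probability $pq^{-d}$. Since $\binom{y-j}d\le q^d$, we obtain
\[
\mathrm{Var}\,Z\le\mu\sum_{d=0}^j\binom jd\binom{y-j}dq^{-d}\le2^j\mu.
\]
Chebyshev's inequality gives $\Prob(Z=0)\le2^j/\mu$. The claim follows from $\binom yj\ge(y/k)^j$.
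\end{proof}

\section{Functional PIR codes contain many disjoint bases}\label{upper}

We use the base packing theorem of Edmonds~\cite{edmonds} in the following form. The columns of a matrix with $k$ rows contain $m$ pairwise disjoint bases of $\Ff_q^k$ if and only if, for every subspace $W\le\Ff_q^k$, at least $m(k-\dim W)$ columns lie outside $W$.

\begin{teor}\label{bases}
Let $G$ be a matrix over any finite field $\Ff_q$ with $t_{fP}(G)\ge t\ge1$. Then its columns contain $\lfloor t/\log_q(eqt)\rfloor$ pairwise disjoint bases. In particular,
\[
t_{fb}(G)\ge\Big\lfloor\frac{t}{\log_q(eqt)}\Big\rfloor.
\]
\end{teor}

\begin{proof}
Let $W$ have codimension $d\ge1$, and let $\ell$ columns lie outside $W$. Put $j=\lfloor\ell/t\rfloor$. Every request has $t$ disjoint recovery sets, and one of them contains at most $j$ columns outside $W$. So every element of $\Ff_q^k/W$ lies in the span of the images of some $j$ of these $\ell$ columns. It follows that $j\ge1$ and
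\[
q^d\le\binom\ell jq^j\le\Big(\frac{eq\ell}{j}\Big)^j\le(eqt)^{\ell/t}.
\]
The last step holds because $x\mapsto(eq\ell/x)^x$ increases on $(0,q\ell]$. Thus $\ell\ge dt/\log_q(eqt)$, and Edmonds' theorem applies. Each basis is a recovery set for every request.
\end{proof}

In particular, $P_q(s)$ is finite for all $q$ and $s$.

\begin{rem}
\begin{enumerate}
\item For $W=\{\vv0\}$ the count above is the known sphere-covering bound on the length of a functional PIR code, see~\cite{zey} and~\cite[Lemma~4.4]{krs}. The additional step is to apply it to every quotient, which supplies Edmonds' condition.
\item The bases do not depend on the requests. The bound therefore also holds when requests arrive and finish asynchronously, as in~\cite{rst}.
\end{enumerate}
\end{rem}

\section{Matching examples over large fields}\label{lower}

Reserving a whole basis for each request may seem wasteful. We now show that for $s\le q$ no other method gives an asymptotically better guarantee.

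For $x\in\Ff_q$ let $\vv c(x)=(1,x,\ldots,x^{k-1})^T$, and let $\vv u=(0,\ldots,0,1)^T$. Any $k$ vectors $\vv c(x)$ with distinct $x$ are independent. We also use the well-known fact that
\begin{equation}\label{deep}
\vv u\text{ is not in the span of any }k-1\text{ vectors }\vv c(x).
\end{equation}
To see this, take a monic polynomial of degree $k-1$ vanishing at the points in question. Its coefficient vector is orthogonal to the corresponding $\vv c(x)$, but not to $\vv u$.

By~\eqref{deep}, a matrix of $sk$ such columns serves at most $s$ copies of $\vv u$. It can serve more requests if they are suitably shifted.

\begin{lem}\label{rs}
Let $1\le s\le q$ and $k=\lfloor q/s\rfloor$. Let $A$ have the columns $\vv c(x)$ for $n=sk$ distinct elements $x\in\Ff_q$. Then $A$ is $t$-shiftable for some integer
\[
t>s\log_q\frac{qs}6-\frac{4s^2}q-2.
\]
\end{lem}

\begin{proof}
Put
\[
t=\Big\lfloor\frac{sk}{k+2}\log_q\frac{qs}6\Big\rfloor-1.
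\]
This integer satisfies the stated inequality because $\log_q(qs/6)\le2$ and $k+2>q/s$. Every full-rank matrix is $1$-shiftable, so we may assume $t\ge2$. By the choice of $t$,
\begin{equation}\label{choice}
\Big(\frac6{qs}\Big)^n\le q^{-(k+2)(t+1)}.
\end{equation}

Let $\vv v_1,\ldots,\vv v_t$ be independent and uniform in $\Ff_q^k$. We serve them greedily. Let $y_i$ be the number of unused columns after step $i$, with $y_0=n$. At step $i$, we declare failure if $y_{i-1}<k$. Otherwise the unused columns span $\Ff_q^k$, and we give $\vv v_i$ a smallest recovery set among them, breaking ties by a fixed rule. Call its size $J_i\in\{0,\ldots,k\}$, so that $y_i=y_{i-1}-J_i$.

Condition on the first $i-1$ requests, and suppose that $y=y_{i-1}\ge k$. For $0\le j\le k$, the conditional probability that $J_i=j$ is at most
\begin{equation}\label{step}
q^k\Big(\frac{2k}{qy}\Big)^{j-1}
\le\frac{q^{k+2}}{2k}\Big(\frac{2k}q\Big)^j\frac{(y-j)!}{y!}.
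\end{equation}
For $j\ge1$, the first bound is Lemma~\ref{cover} with $j-1$ in place of $j$. For $j=0$ it is at least $1$, and so holds trivially. The inequality in~\eqref{step} uses $y\le q$ and $y^j\ge y!/(y-j)!$.

If the procedure fails, there is a first $i\in\{1,\ldots,t-1\}$ with $y_i<k$. Fix such an $i$ and values of $J_1,\ldots,J_i$ leading to this event. When we multiply the bounds~\eqref{step}, the factorials telescope. So these values occur with probability at most
\[
\Big(\frac{q^{k+2}}{2k}\Big)^i\Big(\frac{2k}q\Big)^{n-y_i}\frac{y_i!}{n!}
\le\Big(\frac{q^{k+2}}{2k}\Big)^iq^k\Big(\frac{2e}{qs}\Big)^n.
\]
Here we used $n!\ge(sk/e)^n$ and $(q/(2k))^{y_i}y_i!\le(q/2)^{y_i}\le q^k$. There are at most $(k+1)^i\le(2k)^i$ choices for $J_1,\ldots,J_i$. Summing over $i$, and using $2e<6$ and~\eqref{choice}, we get
\[
\Prob(\text{failure})\le2q^{(k+2)(t-1)}\,q^k\,q^{-(k+2)(t+1)}=2q^{-k-4}<q^{-k}.
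\]

Now choose $\vv d_1,\ldots,\vv d_t$ independently and uniformly. For each fixed $\vv v$, the requests $\vv v+\vv d_i$ are independent and uniform, so $A$ fails to serve them with probability less than $q^{-k}$. By a union bound, some choice of shifts works for all $q^k$ vectors $\vv v$.
\end{proof}

We can now prove the main result.

\begin{teor}\label{main}
For every prime power $q$ and every integer $1\le s\le q$,
\[
s\log_q\frac{qs}6-\frac{4s^2}q-2\;<\;P_q(s)\;<\;(s+1)\log_q(44qs).
\]
Moreover, the following hold.
\begin{enumerate}
\item If $s\le q/\ln q$, then $P_q(s)=s+s\log_qs+O(1+s/\ln q)$, with an absolute implied constant.
\item As $s\to\infty$, we have $P_q(s)=(1+\log_qs+o(1))s$, uniformly over all $q\ge s$.
\item As $s\to\infty$, we have $P_q(s)\ge(2-o(1))s$, uniformly over all $q\le s$.
\end{enumerate}
\end{teor}

\begin{proof}
The matrix $A$ of Lemma~\ref{rs} has $t_{fb}(A)\le s$ by~\eqref{deep}. The displayed lower bound follows from Proposition~\ref{product}.

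For the upper bound let $t=P_q(s)$. Theorem~\ref{bases} gives
\begin{equation}\label{implicit}
t<(s+1)\log_q(eqt).
\end{equation}
Suppose that $x=t/(s+1)\ge8$. As $s+1\le2q$, inequality~\eqref{implicit} gives $x<2+\log_2(2ex)$, which is false for $x\ge8$. Hence $t<8(s+1)\le16s$. Substituting this into~\eqref{implicit} proves the upper bound, since $16e<44$.

Part 1 and the upper bound in part 2 follow directly. Part 1 also gives the lower bound in part 2 when $s\le q/\ln q$.

Suppose now that $q$ is large and $s>q/\ln q$, where $s$ may exceed $q$. Apply Lemma~\ref{rs} with $s_0=\lfloor q/\ln^2q\rfloor$ in place of $s$. We get a matrix with $k$ rows and $s_0k$ columns which is $t_0$-shiftable, where $t_0\ge(2-o(1))s_0$ as $q\to\infty$. Place $b=\lfloor s/s_0\rfloor$ copies of it side by side. The result is $bt_0$-shiftable. It has at most $sk$ columns, so by~\eqref{deep} it serves at most $s$ copies of $\vv u$. Since $bs_0\ge s(1-1/\ln q)$, Proposition~\ref{product} gives
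\begin{equation}\label{two}
P_q(s)\ge(2-o(1))s\quad\text{as }q\to\infty,\text{ uniformly over }s>q/\ln q.
\end{equation}
This completes part 2, because there $q\ge s\to\infty$ and $1+\log_qs\le2$.

For part 3 fix $\varepsilon>0$. By~\eqref{two}, there is a $q_0$ such that $P_q(s)\ge(2-\varepsilon)s$ whenever $s\ge q\ge q_0$. For the finitely many $q<q_0$, Example~\ref{simplex} gives the same inequality for all large $s$.
\end{proof}

The theorem tells us how large the field must be for equal requests to be nearly hardest in every code.

\begin{cor}\label{thresholds}
Let $q=q(s)$ be any sequence of prime powers, and let $s\to\infty$.
\begin{enumerate}
\item $P_q(s)/s\to1$ if and only if $\ln q/\ln s\to\infty$.
\item $P_q(s)-s$ is bounded if and only if $\ln q=\Omega(s\ln s)$.
\end{enumerate}
\end{cor}

\begin{proof}
The first statement follows from parts 2 and 3 of Theorem~\ref{main}. Either condition in the second statement then implies $\ln q/\ln s\to\infty$, so that eventually $s\le q/\ln q$. In that range, part 1 of the theorem reads $P_q(s)-s=(1+o(1))s\ln s/\ln q+O(1)$.
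\end{proof}

\begin{rem}\label{barrier}
There is a reason why these examples stop at the ratio $2$. Let $A$ be $t$-shiftable with $n$ columns, and let $\rho(\vv v)$ be the least size of a recovery set for $\vv v$. Averaging $\sum_i\rho(\vv v+\vv d_i)\le n$ over $\vv v$ shows that $\rho$ has mean at most $n/t$. Averaging $\rho(\vv r)\le\rho(\vv v)+\rho(\vv r-\vv v)$ then gives $\rho(\vv r)\le2n/t$ for every $\vv r$. So the bound $t_{fb}(A)\le\lfloor n/\rho(\vv r)\rfloor$ can never go below $\lfloor t/2\rfloor$.
\end{rem}

\section{Very large fields and the binary field}\label{extreme}

Theorem~\ref{main} leaves open whether the two parameters always agree once the field is large enough. They do not: the worst gap is then exactly one.

We need a theorem of Seroussi and Roth~\cite{sr}, also stated in~\cite[Sect.~III]{kaipa}. Let $S\subseteq\Ff_q$ and $2\le k\le|S|-\lfloor(q-1)/2\rfloor$, and assume $k\ne3$ if $q$ is even. If a vector of $\Ff_q^k$ is not in the span of any $k-1$ vectors $\vv c(x)$ with $x\in S$, then it is a multiple of $\vv u$ or of some $\vv c(x)$ with $x\in\Ff_q\setminus S$.

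\begin{teor}\label{plusone}
For every prime power $q$ and every $s\ge1$ we have $P_q(s)\ge s+1$. If $q\ge(e(s+2))^{s+1}$, then $P_q(s)=s+1$.
\end{teor}

\begin{proof}
We first find, for some $k$, a list of $2k-1$ columns in $\Ff_q^k$ with two properties. Any $k$ of them are independent. The set $\mathcal H$ of vectors not spanned by any $k-1$ of them is nonempty, and $\mathcal H-\mathcal H\ne\Ff_q^k$.

For $q=2$, take $k=1$ and the single column $(1)$. Then $\mathcal H=\{1\}$.

For $q=4$, take $k=3$ and five of the six points of a hyperoval in the projective plane over $\Ff_4$. Every line meets the hyperoval in zero or two points. So the sixth point is on no line through two of the five, while every point off the hyperoval is on two such lines. Thus $\mathcal H$ consists of the nonzero multiples of the sixth point.

For all other $q$, take $k=\lceil q/2\rceil$ and the columns $\vv c(x)$ for $x$ in a set $S$ of size $2k-1$. Then $\vv u\in\mathcal H$. We have $k=|S|-\lfloor(q-1)/2\rfloor\ge2$, and $k\ge4$ when $q$ is even, so the Seroussi--Roth theorem applies. It shows that $\mathcal H$ spans a space of dimension $1$ for odd $q$, and at most $2$ for even $q$. In both cases this is a proper subspace.

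Choose $\vv d\notin\mathcal H-\mathcal H$. For every $\vv v$, one of $\vv v$ and $\vv v+\vv d$ is outside $\mathcal H$. Serve it with $k-1$ columns, and serve the other with the remaining $k$. Thus our matrix is $2$-shiftable. Append $s-1$ copies of a basis chosen from its columns. The new matrix is $(s+1)$-shiftable and has $(s+1)k-1$ columns. A vector of $\mathcal H$ still needs $k$ columns, so $s+1$ copies of it cannot be served. By Proposition~\ref{product}, $P_q(s)\ge s+1$.

Finally, if $q\ge(e(s+2))^{s+1}$, then $\log_q(eq(s+2))\le(s+2)/(s+1)$. By Theorem~\ref{bases}, $t_{fP}(G)\ge s+2$ then forces $t_{fb}(G)\ge s+1$.
\end{proof}

We return to the binary setting of~\cite{lr}. Here a parity obstruction gets past the limitation in Remark~\ref{barrier} when $s=1$.

\begin{teor}\label{four}
We have $4\le P_2(1)\le8$.
\end{teor}

\begin{proof}
Over $\Ff_2$ we may assume that a recovery set sums exactly to its request.

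\emph{Lower bound.} Let $\vv e_1,\ldots,\vv e_5,\vv h$ be a basis of $\Ff_2^6$, and put
\[
\vv x=\vv e_1+\vv e_2,\qquad\vv y=\vv e_3+\vv e_4+\vv e_5,\qquad\vv w=\vv x+\vv y.
\]
Let $A$ have eleven columns: $\vv w$ and the five \emph{pairs} $\{\vv e_i,\vv e_i+\vv h\}$. Each pair sums to $\vv h$, and all the columns together sum to $\vv w+\vv h$.

A set summing to $\vv w+\vv h$ either consists of $\vv w$ and an odd number of whole pairs, or consists of exactly one column from each pair. A set of the first kind meets every set of either kind. Two disjoint sets of the second kind would have total sum $5\vv h\ne\vv0$, so they cannot have equal sums. Hence $t_{fb}(A)=1$.

We show that $A$ serves $(\vv v+\vv x,\ \vv v+\vv y,\ \vv v,\ \vv v+\vv h)$ for every $\vv v$. Number these requests $1,\ldots,4$, and let $v_i$ be the $\vv e_i$-coordinate of $\vv v$.

Suppose first that $\vv v\notin\langle\vv x,\vv y,\vv h\rangle$. Give $\vv w$ to request $3$. For each $i$, exactly two requests now need a column from pair $i$:
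\[
\begin{array}{c|cc}
&v_i=0&v_i=1\\\hline
i\in\{1,2\}&\{1,3\}&\{2,4\}\\
i\in\{3,4,5\}&\{2,3\}&\{1,4\}
\end{array}
\]
Give these two requests one column of the pair each. Every request is then met up to a possible error $\vv h$. All columns are used, and the four requests also sum to $\vv w+\vv h$, so the number of errors is even. Exchanging the columns of a pair toggles the errors of the two requests sharing it.

The entries of the table are the edges of a $4$-cycle. At least three of them occur, since $v_i$ is nonconstant on $\{1,2\}$ or on $\{3,4,5\}$. They therefore form a connected graph on the requests, and exchanges along paths remove the errors two at a time.

The eight remaining vectors $\vv v$ are handled directly. Let $\vv z\in\{\vv0,\vv h\}$. Pairs $1,2$ can be split into two sets each summing to $\vv x+\vv z$. Pairs $3,4,5$ can be split into two sets summing to $\vv y$ and $\vv y+\vv h$.
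\begin{itemize}
\item If $\vv v=\vv z$, the requests are $\vv x+\vv z$, $\vv y+\vv z$, $\vv0$, $\vv h$. Split pairs $1,2$ into two copies of $\vv x+\vv z$ and add $\vv w$ to one of them. Pair $3$ gives $\vv h$.
\item If $\vv v=\vv x+\vv z$, they are $\vv z$, $\vv w+\vv z$, $\vv x$, $\vv x+\vv h$. Use the column $\vv w$ and two copies of $\vv x$ from pairs $1,2$. Pairs $3,4,5$ supply the at most three missing copies of $\vv h$.
\item If $\vv v=\vv y+\vv z$, they are $\vv w+\vv z$, $\vv z$, $\vv y$, $\vv y+\vv h$. Use the column $\vv w$ and split pairs $3,4,5$. Pairs $1,2$ supply the at most two missing copies of $\vv h$.
\item If $\vv v=\vv w+\vv z$, they are $\vv y+\vv z$, $\vv x+\vv z$, $\vv w$, $\vv w+\vv h$. Serve the first two using one column from each pair, and serve $\vv w$ by itself. The other five columns sum to $\vv w+\vv h$.
\end{itemize}
Thus $A$ is $4$-shiftable, and Proposition~\ref{product} gives $P_2(1)\ge4$.

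\emph{Upper bound.} Let $t_{fP}(G)\ge9$, and suppose that $G$ does not contain two disjoint bases. By Edmonds' theorem, some subspace $W$ of codimension $d\ge1$ has only $\ell\le2d-1$ columns outside it. We use the parity extension of~\cite{fvy,zey}. Take the images of these columns in $\Ff_2^k/W$ and append their sum, obtaining $\ell+1$ vectors with sum zero.

Every element of the quotient is the sum of each of nine disjoint subsets of these vectors, and hence also of the complement of their union. So it is a sum of at most $(\ell+1)/10$ of them. With $H_2$ the binary entropy function,
\[
2^d\le\sum_{i\le(\ell+1)/10}\binom{\ell+1}i\le2^{(\ell+1)H_2(1/10)}<2^d,
\]
since $H_2(1/10)<0.47$ and $\ell+1\le2d$. This contradiction shows that $t_{fb}(G)\ge2$.
\end{proof}

\section{Random user requests}\label{random}

For a uniformly random binary matrix with $k$ fixed and $n\to\infty$, it is shown in~\cite{lr} that about $(1-2^{-k})n$ uniformly random requests can be served, compared with about $n/2$ equal ones. For general matrices the comparison can go the other way. In fact the whole gap measured by $P_q(s)$ already occurs for random requests, even if we may choose which of them to serve.

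\begin{prop}\label{typical}
For all $q$, $s\ge1$ and $\varepsilon>0$ there is a matrix $G$ over $\Ff_q$ with $t_{fP}(G)=P_q(s)$ and the following properties.
\begin{enumerate}
\item Draw as many independent uniform nonzero requests as $G$ has columns. With probability at least $1-\varepsilon$, no $s+1$ of them can be served together.
\item The first $s+1$ standard basis vectors cannot be served together.
\end{enumerate}
\end{prop}

\begin{proof}
Choose a $k$-by-$n$ matrix $A$ with $t_{fP}(A)=P_q(s)$ and $t_{fb}(A)\le s$. Put $M=q^{k(s+1)}$ and $G=A^{[N]}$ with $N\ge M$. Proposition~\ref{product} gives $t_{fP}(G)\ge P_q(s)$ and $t_{fb}(G)\le s$. Hence $t_{fP}(G)=P_q(s)$.

A complete sequence is linearly independent modulo $D$, because any nontrivial linear combination of its members takes every value of $V$ in some block. After a change of basis, one complete sequence therefore consists of the first $s+1$ standard basis vectors. This proves part 2. The change of basis affects neither $t_{fP}(G)$ nor part 1.

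A sequence of $s+1$ independent uniform vectors of $V^N$ is incomplete with probability at most $M(1-1/M)^N$. Conditioning on none of them lying in $D$ can only reduce this probability, since every complete sequence meets that condition. After conditioning, they represent independent uniform nonzero requests. So the probability that some $s+1$ out of $Nn$ such requests can be served is at most
\[
(Nn)^{s+1}Me^{-N/M},
\]
which tends to $0$ as $N\to\infty$.
\end{proof}

By part 2, the value of $P_q(s)$ is unchanged if in its definition we replace $t_{fb}$ by the ordinary batch parameter, for which users request only data symbols.

\section{Conclusion}\label{conclusion}

We have measured how far equal requests can be from hardest for an arbitrary generator matrix. When $s\to\infty$ and $q\ge s$, the largest possible functional PIR parameter of a matrix with functional batch parameter at most $s$ is $(1+\log_qs+o(1))s$. Equal requests are thus asymptotically hardest for all matrices exactly when the field size is superpolynomial in $s$. Over no finite field are they always exactly hardest.

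For $q<s$ the problem remains open. Our lower bound is $(2-o(1))s$, while for fixed $q$ Theorem~\ref{bases} gives only $O(s\log s)$. It would be interesting to know whether the lower bound is the truth, and to find $P_2(1)$ exactly. Our examples have dimension at least exponential in $s$, and we do not know how small a matrix can attain the bound of Theorem~\ref{main}.

\begin{thebibliography}{99}

\bibitem{cs}
E.~Crites and A.~Stewart, ``On Reed--Solomon proximity gaps conjectures,'' Cryptology ePrint Archive, Paper 2025/2046, 2025.

\bibitem{edmonds}
J.~Edmonds, ``Lehman's switching game and a theorem of Tutte and Nash-Williams,'' \emph{J. Res. Nat. Bur. Standards}, vol.~69B, pp.~73--77, 1965.

\bibitem{ez}
I.~B.~Essayag and A.~L.~Zabokritskiy (Yohananov), ``The functional batch conjecture and its extension to all finite fields,'' arXiv:2611.34382, 2026.

\bibitem{fvy}
A.~Fazeli, A.~Vardy and E.~Yaakobi, ``Codes for distributed PIR with low storage overhead,'' in \emph{Proc. IEEE ISIT}, 2015.

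\bibitem{ikos}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai, ``Batch codes and their applications,'' in \emph{Proc. ACM STOC}, 2004.

\bibitem{kaipa}
K.~Kaipa, ``Deep holes and MDS extensions of Reed--Solomon codes,'' arXiv:1612.05447, 2016.

\bibitem{krs}
A.~B.~K{\i}l{\i}\c{c}, A.~Ravagnani and F.~Salizzoni, ``The length of functional batch and PIR codes,'' arXiv:2508.02586, 2025.

\bibitem{lr}
J.~Lember and A.-E.~Riet, ``Equal requests are asymptotically hardest for data recovery,'' arXiv:2405.02107, 2024.

\bibitem{rm}
S.~Riasat and H.~Mahdavifar, ``Efficient covering using Reed--Solomon codes,'' arXiv:2502.01984, 2025.

\bibitem{rst}
A.-E.~Riet, V.~Skachek and E.~K.~Thomas, ``Batch codes for asynchronous recovery of data,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{sr}
G.~Seroussi and R.~M.~Roth, ``On MDS extensions of generalized Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, pp.~349--354, 1986.

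\bibitem{zey}
Y.~Zhang, T.~Etzion and E.~Yaakobi, ``Bounds on the length of functional PIR and batch codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1901.01605.

\end{thebibliography}

\end{document}
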